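# Minimax relative risk of depth-based classification for relational data

Claude

*Autonomous unpublished manuscript*

**AMS 2010 subject classifications:** 62H30, 62C20, 62G20

**Keywords:** Bayes risk, Classification, Complex network, Data depth, Minimax rate

## Abstract

Depth-based network classification (DNC) predicts the binary label of a new node from its attributes and its links to $n$ labeled nodes. Its consistency has been studied for link probabilities of order $\rho=n^{-\gamma}$ with $\gamma<1/3$. We study the ratio of the misclassification risk to the Bayes risk, conditionally on the attributes and training labels, under bounded parameters and regular designs. For $1/n\le\rho\le1$, the log ratio of DNC is $O_p(\sqrt\rho)$, and DNC is consistent exactly when the degree times the squared label effect diverges. We then let the link function be an unknown $s$-Hölder function of $q$ node features, with $q=2$ for depths. When the degree $\lambda=n\rho$ exceeds a constant, the minimax log ratio has order

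$$T+T^{(s+q)/(2s+q)}+T^{1/2}\lambda^{-s/(2s+2q)},\qquad T=\lambda n^{-s/(s+q)}.$$

A calibrated likelihood ratio rule attains this rate. In particular, for $0\le\gamma<1$, the Bayes risk can be matched uniformly up to a factor $1+o(1)$ if and only if $\gamma>q/(s+q)$.

## 1. Introduction

Relational data record both the attributes of individuals and the ties between them, and the ties are often the better guide to class membership. Zhang et al. [13] added a network to logistic regression and studied prediction at several levels of sparsity. Zhang, Tian, Guan and Gel [14] let each link probability depend on the labels and on the data depths of its two endpoints. Their Theorem 1 states that the accuracy of the resulting DNC rule tends to one when link probabilities have order $n^{-\gamma}$ with $0<\gamma<1/3$.

When degrees grow and the classes are separated, the Bayes risk is exponentially small. Consistency, or an additive excess risk bound of the kind in [2], then says little about optimality. It is more informative to divide by the Bayes risk, as in the competitive minimax approach of Feder and Merhav [5].

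The sharpest comparisons of this kind that we know for networks concern stochastic block models, in the harder setting where no labels are observed. The optimal error exponent is treated in [1,6,12] and recently in [8]. Zhou and Li [16] determine the oracle risk up to a constant factor and attain it to that precision, and Zhou [15] does so with a spectral procedure. These models have finitely many link parameters. Link probabilities that depend nonparametrically on covariates are estimated in [7], and consistency of nonparametric rules for the related problem of classifying Poisson processes is proved in [4]. These results leave open how much risk is lost by not knowing the link function.

In this paper we determine the order of that loss, under the boundedness and design conditions of Section 2.2. We first show that in the linear model of [14], DNC is within a factor $1+O_p(n^{-\gamma/2})$ of the Bayes risk for every $0\le\gamma\le1$. Our main result then gives the minimax order of the log risk ratio for an unknown Hölder link function, for every smoothness and every degree above a constant, with no logarithmic gap. The rate has three regimes. It shows that the oracle is harder to match in denser networks, a phenomenon that error exponents do not detect.

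Several ingredients are borrowed. The tilting argument for the Bayes risk follows [16]. The calibration step is a one-step correction with sample splitting, in the spirit of [3,9]. Local polynomial weights and the two-point and hypercube methods are classical [11]. The additional work is to control the estimated score under the law that carries the Bayes risk, and to obtain matching lower bounds on this exponentially small scale.

Section 2 presents the model, the prediction rules and their properties. Section 3 discusses the scope of the results. Proofs are collected in the Appendix.

## 2. Depth-based network classification

We recall the depth features (Section 2.1), set out the model (Section 2.2), define two prediction rules (Section 2.3) and state the results (Section 2.4).

### 2.1. Background on data depth

A depth function $D(x,F)\in[0,1]$ measures the centrality of a point $x$ with respect to a distribution $F$ [17]. The Mahalanobis, projection and Tukey depths are examples.

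Node $i$ has attributes $X_i\in\mathbb R^p$ and a label $Y_i\in\{0,1\}$. Let $F_n$ and $G_n$ be the empirical distributions of the attributes in classes 1 and 0 among the first $n$ nodes, and put

$$Z_i=(D(X_i,F_n),D(X_i,G_n))^\top,\qquad 1\le i\le n+1.$$

We use only that $Z_i$ is bounded and determined by $\mathcal D=(X_1,\dots,X_{n+1},Y_1,\dots,Y_n)$. We therefore allow any such features $Z_i\in[0,1]^q$.

### 2.2. The model framework

Given the attributes, the labels are independent, with

$$\operatorname{logit}P(Y_i=1\mid X_i)=X_i^\top\beta. \tag{1}$$

Given the attributes and labels, the directed links $a_{ij}$, $1\le i\ne j\le n+1$, are independent, with

$$\operatorname{logit}P(a_{ij}=1\mid\mathcal D,Y_{n+1})=\ln\rho+f_{Y_iY_j}(Z_i,Z_j). \tag{2}$$

Set $a_{ii}=0$ and $\lambda=n\rho$. As in the prediction rule of [14], depths are computed from the training sample. Proposition 1 treats depths that are recomputed when the new node joins.

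Fix $M\ge1$, $0<\kappa\le1$ and $s>0$. We consider two classes of link functions $f=(f_{kl})$.

- The linear class $\mathcal L$ consists of $f_{kl}(z,z')=c_{kl}+\phi_1^\top z+\phi_2^\top z'$ with all coefficients in $[-M,M]$. With $\rho=n^{-\gamma}$, this is the model of [14].
- The Hölder class $\mathcal H_s$ consists of those $f$ for which every $f_{kl}$ has all derivatives of order at most $\lceil s\rceil-1$ bounded by $M$, and those of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-Hölder with constant $M$.

**Assumption C1** (*Attributes*). We have $\|X_i\|_1\le M$ and $\|\beta\|_1\le M$. The eigenvalues of $n^{-1}\sum_{i\le n}X_iX_i^\top$ are at least $\kappa$.

**Assumption C2** (*Sparsity*). We have $1/n\le\rho\le1$.

**Assumption C3** (*Design for $\mathcal L$*). With $\xi_i=(Y_i,1-Y_i,Z_i^\top)^\top$, the eigenvalues of $n^{-1}\sum_{i\le n}\xi_i\xi_i^\top$ are at least $\kappa$.

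**Assumption C4** (*Design for $\mathcal H_s$*). The cube $\mathcal C$ with center $Z_{n+1}$ and side $\kappa$ lies in $[0,1]^q$. Divide the training nodes into four groups by label and by parity of the index. Every cube $S\subset\mathcal C$ of side at least $n^{-1/q}(\ln n)^2$ contains the features of between $\kappa n\operatorname{vol}(S)$ and $\kappa^{-1}n\operatorname{vol}(S)$ nodes of each group.

The eigenvalue conditions make explicit the invertibility of the information matrices that the proof in [14] uses. Assumption C4 is a sample version of class-conditional densities that are bounded above and below near $Z_{n+1}$. It imposes nothing elsewhere.

A rule $\psi$ may use $\mathcal D$ and all links, and may be randomized. Let $R_f(\psi)=P(\psi\ne Y_{n+1}\mid\mathcal D)$, and let $R_f^*$ be the smallest risk attainable when all parameters are known. Our criterion is

$$\Delta_f(\psi)=\ln\{R_f(\psi)/R_f^*\}.$$

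Positive constants $c,C,n_0,\lambda_0$ depend only on $M,\kappa,p,q,s$, and $c,C$ may change between occurrences. The symbol $\asymp$ means equality up to such constants.

### 2.3. Prediction rules

For node $j$, let $a^{(j)}\in\{0,1\}^{2n}$ have coordinates $a^{(j)}_{(i,\mathrm{out})}=a_{ji}$ and $a^{(j)}_{(i,\mathrm{in})}=a_{ij}$, $i\le n$. Write $a=a^{(n+1)}$. Given $Y_{n+1}=y$, let $P_y$ be the law of $a$, $p_y$ its mean and $\theta_y=\operatorname{logit}p_y$. Put $b=X_{n+1}^\top\beta$ and $B(\theta)=\sum_e\ln(1+e^{\theta_e})$. The Bayes rule predicts 1 when

$$L(a)=b+\ell(a)>0,\qquad \ell(a)=\langle\theta_1-\theta_0,a\rangle-B(\theta_1)+B(\theta_0). \tag{3}$$

The **DNC rule** of [14] inserts the maximum likelihood estimates for $\mathcal L$ into (3). Both of our rules use $\hat b=X_{n+1}^\top\hat\beta$, where $\hat\beta$ is the MLE in (1). Arbitrary values are used when an MLE does not exist. The error $\eta=|\hat b-b|$ is a function of $\mathcal D$, and $\eta=O_p(n^{-1/2})$ under C1.

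For $\mathcal H_s$ we need the *Chernoff point*

$$p_*=\nabla B\{(1-t)\theta_0+t\theta_1\},\qquad\text{where }t\in[0,1]\text{ solves }\ell(p_*)=0.$$

Take $t=1/2$ if $p_0=p_1$. Classification errors arise mainly from link vectors that resemble a draw with mean $p_*$, so the score must be most accurate there.

Let $S_h$ be the cube with center $Z_{n+1}$ and side $\kappa h$. Let $U(z)$ list the monomials of degree less than $s$ in $(z-Z_{n+1})/(\kappa h)$. For a training node $j$ with $Z_j\in S_h$, put

$$u_j(h)=U(Z_{n+1})^\top\Big\{\sum_i U(Z_i)U(Z_i)^\top\Big\}^{-1}U(Z_j),$$

where the sum is over the nodes in the group of $j$ with $Z_i\in S_h$. Put $u_j(h)=0$ for the other nodes. Finally, let $H(u)=\rho e^u/(1+\rho e^u)$.

The **calibrated rule** uses two bandwidths $h_0,h_1$ and has three steps.

1. *Pilot estimate.* Partition $[0,1]^q$ into $\lceil1/h_0\rceil^q$ equal cells. Let $\mathcal V\subset\mathbb R^{2n}$ be the space of vectors that are polynomials of degree less than $s$ in $Z_i$, separately for each direction, each value of $Y_i$ and each cell. For $e=(i,\cdot)$ put
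$$\tilde p_{y,e}=\sum_{j:\,Y_j=y,\ j-i\text{ even}}u_j(h_0)\,a^{(j)}_e.$$
Let $\hat p_y$ be the Euclidean projection of $\tilde p_y$ on $\mathcal K=\mathcal V\cap[H(-M-1),H(M+1)]^{2n}$.

2. *Direction of correction.* Compute $\hat\theta_y$, $\hat\ell$ and $\hat p_*$ from $(\hat p_0,\hat p_1)$, and put
$$\hat g_{y,e}=\frac{\hat p_{*,e}-\hat p_{y,e}}{\hat p_{y,e}(1-\hat p_{y,e})}.$$

3. *Calibration.* Put $\bar p_{y,e}=\sum_{j:\,Y_j=y,\ j-i\text{ odd}}u_j(h_1)a^{(j)}_e$. Predict 1 when
$$\hat L(a)=\hat b+\hat\ell(a)+\langle\hat g_1,\bar p_1-\hat p_1\rangle-\langle\hat g_0,\bar p_0-\hat p_0\rangle>0. \tag{4}$$

Steps 1 and 3 use disjoint sets of links. The computation consists of weighted averages, two convex quadratic programs and a monotone scalar equation. Unless stated otherwise, the bandwidths are

$$h_0=(n\lambda)^{-1/(2s+2q)},\qquad h_1=\max\{(n\lambda)^{-1/(2s+q)},\,n^{-1/(s+q)}\}. \tag{5}$$

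### 2.4. Theoretical properties

Let $I=-\min_{0\le u\le1}\ln\sum_aP_0(a)^{1-u}P_1(a)^u$ be the Chernoff information. For $f\in\mathcal L$, let $\delta=\max c_{kl}-\min c_{kl}$.

**Theorem 1.** *Assume C1, C2, C3 and $n\ge n_0$.*

*(i) For every $f\in\mathcal L$, the DNC rule satisfies $\Delta_f\le\eta+C\sqrt\rho$.*

*(ii) For every $f\in\mathcal L$, we have $R_f^*\asymp e^{-I}/(1+\sqrt I)$ and $I\asymp\lambda\delta^2$.*

*(iii) If $\lambda\ge\lambda_0$, every rule $\psi$, even one that knows $\beta$ and $\rho$, satisfies $\sup_{f\in\mathcal L}\Delta_f(\psi)\ge c\sqrt\rho$.*

The first formula in (ii) is essentially that of [16]. It gives the exact range of the consistency theorem of [14].

**Corollary 1.** *Let $f\in\mathcal L$, possibly depending on $n$. Assume C1 and C2, and that C3 holds with probability tending to one given the attributes. Given the attributes, the misclassification probability of DNC tends to zero if and only if $\lambda\delta^2\to\infty$. In that case $P(\hat Y_{n+1}=1\mid Y_{n+1}=1,X_1,\dots,X_{n+1})\to1$. Otherwise no rule is consistent.*

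For fixed $\delta>0$, the range $0<\gamma<1/3$ thus becomes $0\le\gamma<1$. The condition $\delta>0$ is not stated in [14], but it is needed, since the links carry no information on $Y_{n+1}$ when $\delta=0$.

We now state the main result. Put

$$T=\lambda n^{-s/(s+q)},\qquad r_n=T+T^{(s+q)/(2s+q)}+T^{1/2}\lambda^{-s/(2s+2q)}.$$

**Theorem 2.** *Let $s>0$ and $q\ge1$. Assume C1, C2, C4 and $n\ge n_0$.*

*(i) The calibrated rule, which uses $s,M,\kappa$ and $\rho$, satisfies $\sup_{f\in\mathcal H_s}\Delta_f\le\eta+Cr_n$.*

*(ii) If $\lambda\ge\lambda_0$, every rule $\psi$, even one that knows $\beta$ and $\rho$, satisfies $\sup_{f\in\mathcal H_s}\Delta_f(\psi)\ge cr_n$.*

Since $r_n\ge\sqrt\rho\ge n^{-1/2}$, estimating $\beta$ does not change the order in either theorem. Also $r_n/\lambda\to0$, so the calibrated rule attains the oracle exponent whenever $I\asymp\lambda\to\infty$. Theorem 2 identifies the worst-case size of the factor that such an exponent statement leaves undetermined.

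**Corollary 2.** *Assume C1 and C4, and let $\rho=n^{-\gamma}$ with fixed $0\le\gamma<1$. Put $\gamma_1=q/(s+q)$ and $\gamma_2=1-sq/(2s^2+2sq+q^2)$. When $\beta$ is known,*

$$\inf_\psi\sup_{f\in\mathcal H_s}\Delta_f(\psi)\asymp
\begin{cases}
n^{\gamma_1-\gamma},&0\le\gamma\le\gamma_1,\\
n^{-\{(s+q)\gamma-q\}/(2s+q)},&\gamma_1\le\gamma\le\gamma_2,\\
n^{-(s-q+q\gamma)/(2s+2q)},&\gamma_2\le\gamma<1.
\end{cases}$$

*Hence $R_f(\psi)/R_f^*\to1$ uniformly over $\mathcal H_s$ is achievable if and only if $\gamma>\gamma_1$. For $\gamma>\gamma_1$, it is achieved whenever $\eta\to0$ by a rule that uses $M,\kappa,\rho$ and only an upper bound on $s$.*

For example, take the two depth features and $s=2$. The threshold is $\gamma=1/2$. Below it, every rule loses a factor of at least $\exp(cn^{1/2-\gamma})$ for some link function. If links depended smoothly on $p$ raw attributes, the threshold would be $p/(s+p)$. This quantifies the benefit of a depth model when that model is correct.

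Finally, the exact posterior in [14] recomputes the depths with the new node included, so that all links depend slightly on $Y_{n+1}$. The upper bounds extend to that model.

**Proposition 1.** *Suppose that each log odds in (2) is changed by an amount that is determined by $(\mathcal D,Y_{n+1})$ and is at most $M'/n$ in absolute value. Then Theorem 1(i) and Theorem 2(i) hold with both risks computed in the changed model, and with constants that also depend on $M'$.*

Adding a point to a class of size at least $cn$ changes the Tukey depth by $O(1/n)$ uniformly. Under C1, the same is true of the Mahalanobis depth if the class covariance matrices have eigenvalues bounded below. Proposition 1 therefore covers these two depths for $f\in\mathcal L$, and for $f\in\mathcal H_s$ with $s\ge1$.

## 3. Discussion

We have found the minimax order of the log ratio to the Bayes risk for linear and Hölder link functions. The threshold in Corollary 2 has a simple interpretation. Calibrating the score with the $k$ nodes nearest to $Z_{n+1}$ gives a variance of order $\lambda/k$ and a bias of order $\lambda(k/n)^{s/q}$. Both can vanish only if $\lambda\ll n^{s/(s+q)}$.

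The results concern two classes and are conditional on the design. Assumption C4 excludes features with a fixed discrete distribution. The lower bounds are worst-case statements for model (2), so a particular link function may allow a smaller loss. Sharp constants, adaptation to $s$ at the full rate $r_n$, and recomputed projection depths are not treated here.

## Appendix

We condition on $\mathcal D$ and take $n$ large. All log odds below are within a constant of $\ln\rho$, so all link probabilities and their variances have order $\rho$. The prior probabilities $\pi_y=P(Y_{n+1}=y\mid\mathcal D)$ are bounded away from zero.

We use Bernstein's inequality and the following three standard results.

- Berry–Esseen [10]: if independent centered summands are bounded by $C$ and have total variance $\sigma^2$, the distribution function of their sum is uniformly within $C'/\sigma$ of that of $N(0,\sigma^2)$.
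- Pinsker [11]: $\mathrm{TV}(P,P')\le\{\mathrm{KL}(P,P')/2\}^{1/2}$.
- Bretagnolle–Huber [11]: $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$.

Let $S$ be a centered linear combination of independent links, with coefficient vector $w$ satisfying $\|w\|_\infty\le C$. Then $E|S|\le C\sqrt\rho\|w\|$ and $Ee^{\pm KS}\le\exp(C_K\rho\|w\|^2)$ for fixed $K$. Since $e^{|x|}\le|x|+e^x+e^{-x}-1$,

$$Ee^{K|S|}\le\exp\{C_K(\sqrt\rho\|w\|+\rho\|w\|^2)\}. \tag{A.1}$$

Define the probability measure

$$Q(a)=\min\{\pi_0P_0(a),\pi_1P_1(a)\}/R_f^*.$$

Let $\mathbb E$ denote expectation when the training network has its true law and $a\sim Q$ independently. Write $W\preceq r$ if, for each fixed $K$, we have $\mathbb Ee^{K|W|}\le e^{C_Kr}$ for all large $n$. By Hölder's inequality, $W\preceq r$ and $W'\preceq r'$ imply $|W|+|W'|\preceq r+r'$.

**Lemma 1.** *For any score $\hat L$, the rule $1\{\hat L>0\}$ has risk at most $R_f^*\,\mathbb Ee^{|\hat L-L|}$.*

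**Proof.** Fix the training network, whose law does not depend on $Y_{n+1}$. A decision at $a$ that agrees with the Bayes rule costs $R_f^*Q(a)$. The opposite decision costs $R_f^*Q(a)e^{|L(a)|}$, and it is taken only if $|L(a)|\le|\hat L(a)-L(a)|$. Sum over $a$ and average. ∎

**Lemma 2.** *We have $I\asymp\rho\|\theta_1-\theta_0\|^2$ and $R_f^*\asymp e^{-I}/(1+\sqrt I)$. Moreover, (A.1) holds under $Q$ for $S=\langle w,a-p_*\rangle$.*

**Proof.** The case $p_0=p_1$ follows from (A.1), so assume $p_0\ne p_1$. Put $\theta(u)=(1-u)\theta_0+u\theta_1$, $p(u)=\nabla B(\theta(u))$ and

$$\Lambda(u)=\ln\sum_aP_0(a)^{1-u}P_1(a)^u=B(\theta(u))-(1-u)B(\theta_0)-uB(\theta_1).$$

Then $\Lambda(0)=\Lambda(1)=0$, $\Lambda'(u)=\ell(p(u))$ and $\Lambda''(u)\asymp\rho\|\theta_1-\theta_0\|^2$. Thus $t$ is the unique minimizer of $\Lambda$.

Let $P_*$ be the product Bernoulli law with mean $p_*$. Under $P_*$, $\ell(a)$ has mean zero and variance $\sigma^2=\Lambda''(t)$. Taylor expansion at $t$ gives $I\asymp t^2\sigma^2$ and $I\asymp(1-t)^2\sigma^2$. Hence $t\in[c,1-c]$ and $I\asymp\sigma^2$. Also

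$$R_f^*Q(a)\asymp\min\{P_0(a),P_1(a)\}=e^{-I}P_*(a)\,\varphi(\ell(a)), \tag{A.2}$$

where $\varphi(x)=\min\{e^{-tx},e^{(1-t)x}\}$ lies between $e^{-|x|}$ and $e^{-c|x|}$.

Consider a subset of the independent summands of $\ell(a)$, with sum $\ell'$ and variance $\sigma'^2$. By Berry–Esseen, $\ell'$ falls in any unit interval with probability at most $C/(1+\sigma')$. Summing over unit intervals gives

$$\sup_xE_*\varphi(x+\ell')\le C/(1+\sigma'). \tag{A.3}$$

For a sufficiently large constant $C_0$, we also have $P_*(|\ell|\le2C_0)\ge c/(1+\sigma)$. This follows from Berry–Esseen when $\sigma\ge C_0$ and from Chebyshev's inequality otherwise. Thus $E_*\varphi(\ell)\asymp1/(1+\sigma)$, and (A.2) gives the formula for $R_f^*$.

The summands of $\ell$ have bounded variances. We can therefore split the coordinates into two sets whose variances $\sigma_1^2,\sigma_2^2$ differ by at most $C$, and then $1+\sigma_j\asymp1+\sigma$. Let $\Phi\ge0$ depend on only one of the two sets. Integrating out the other set by (A.3) yields

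$$E_Q\Phi\le C\,\frac{E_*\{\Phi\,\varphi(\ell)\}}{E_*\varphi(\ell)}\le CE_*\Phi.$$

Write $S=S_1+S_2$ according to this split. We have

$$e^{K|S|}-1\le\tfrac12\sum_{j=1}^2(e^{2K|S_j|}-1).$$

Apply the preceding bound and (A.1) to each term, and use $1+C(e^x-1)\le e^{Cx}$ for $C\ge1$ and $x\ge0$. ∎

**Lemma 3.** *Let $\hat\theta_0,\hat\theta_1$ have coordinates within a constant of $\ln\rho$. Put $d_y=\hat\theta_y-\theta_y$ and $V=\rho(\|d_0\|^2+\|d_1\|^2)$. With $\hat g_y$ defined as in Section 2.3, uniformly in $a$,*

$$\hat\ell(a)-\ell(a)=\langle d_1-d_0,a-p_*\rangle+\sum_y(2y-1)\langle\hat g_y,\hat p_y-p_y\rangle+O(V).$$

**Proof.** Taylor expansion of $B$ at $\hat\theta_y$ gives, uniformly in $x\in\mathbb R^{2n}$,

$$\hat\ell(x)-\ell(x)=\sum_y(2y-1)\langle d_y,x-\hat p_y\rangle+O(V). \tag{A.4}$$

Put $d=\|d_0\|+\|d_1\|$ and $w=\theta_1-\theta_0$, and let $\hat t$ be the parameter of $\hat p_*$. Then $\|\hat p_*-\hat p_y\|\le C\rho(\|w\|+d)$ and $\|p(\hat t)-\hat p_*\|\le C\rho d$. Since $\hat\ell(\hat p_*)=0$, applying (A.4) at $x=\hat p_*$ shows that

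$$|\Lambda'(\hat t)|=|\ell(p(\hat t))|\le C\rho d(\|w\|+d).$$

Now $\Lambda'(t)=0$ and $\Lambda''\ge c\rho\|w\|^2$. Hence $|\hat t-t|\,\|w\|\le Cd$ when $\|w\|>d$, and this inequality is trivial otherwise. It follows that $\|\hat p_*-p_*\|\le C\rho d$.

We may therefore replace $\langle d_y,p_*-\hat p_y\rangle$ by $\langle d_y,\hat p_*-\hat p_y\rangle$ at a cost $O(V)$. Finally,

$$d_{y,e}=\frac{\hat p_{y,e}-p_{y,e}}{\hat p_{y,e}(1-\hat p_{y,e})}+O(d_{y,e}^2),$$

so $\langle d_y,\hat p_*-\hat p_y\rangle=\langle\hat g_y,\hat p_y-p_y\rangle+O(V)$. Substitution into (A.4) at $x=a$ proves the lemma. ∎

**Proof of Theorem 1(i) and (ii).** We bound the error of the MLE and then apply the lemmas.

**Step 1.** Let $\vartheta$ collect the $c_{kl}$, $\phi_1$ and $\phi_2$. Estimating $\vartheta$ is equivalent to estimating the intercepts $c_{kl}+\ln\rho$ and the slopes. For a coefficient vector $\zeta=(\alpha,\zeta_1,\zeta_2)$, two applications of C3 give

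$$\sum_{i,j\le n}(\alpha_{Y_iY_j}+\zeta_1^\top Z_i+\zeta_2^\top Z_j)^2\ge\kappa n\sum_{j\le n}\Big\{\|\zeta_1\|^2+\sum_k(\alpha_{kY_j}+\zeta_2^\top Z_j)^2\Big\}\ge\kappa^2n^2\|\zeta\|^2.$$

The terms with $i=j$ contribute at most $Cn\|\zeta\|^2$. Thus the negative Hessian of the log likelihood has eigenvalues at least $cn\lambda$ on the unit ball about $\vartheta$.

Let $0<x\le1$. By concavity, if the score at $\vartheta$ has norm less than $cn\lambda x/2$, the MLE exists, is unique and lies within distance $x$ of $\vartheta$. Each score coordinate has bounded summands and variance at most $Cn\lambda$. Bernstein's inequality gives

$$P(\|\hat\vartheta-\vartheta\|>x)\le Ce^{-cn\lambda x^2},\qquad0<x\le1, \tag{A.5}$$

where nonexistence is included in the event. The same argument for (1) gives $\eta=O_p(n^{-1/2})$.

**Step 2.** On the event in (A.5) with $x=1$, replace $\hat\vartheta$ by $\vartheta$. This changes the risk by at most $Ce^{-cn\lambda}$. That amount is at most $\sqrt\rho R_f^*$, because $R_f^*\ge ce^{-C\lambda}$ by Lemma 2.

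Put $W=\|\hat\vartheta-\vartheta\|\le1$. By (A.5), $P(\lambda W>x)\le Ce^{-cx^2/\rho}$ for all $x>0$. Integrating this tail gives $\lambda W\preceq\sqrt\rho$.

Since $\|d_y\|_\infty\le CW$, the last two terms in Lemma 3 are $O(\lambda W)$. Given the training network, Lemma 2 bounds the exponential moment of the first term by

$$\exp\{C_K(\sqrt\lambda W+\lambda W^2)\}\le\exp(2C_K\lambda W).$$

Hence $\hat\ell-\ell\preceq\sqrt\rho$, and Lemma 1 proves (i).

For (ii), note that the coordinates of $\theta_1-\theta_0$ are $c_{1Y_i}-c_{0Y_i}$ and $c_{Y_i1}-c_{Y_i0}$. Each class has at least $\kappa n$ nodes by C3, so $\|\theta_1-\theta_0\|^2\asymp n\delta^2$. Apply Lemma 2. ∎

**Proof of Theorem 2(i).** Allow any $h_0,h_1\in[n^{-1/q}(\ln n)^3,1/\ln n]$, and put

$$k_0=nh_0^q,\qquad k_1=nh_1^q,\qquad v=\lambda h_0^{2s}+(nh_0^{2q})^{-1}.$$

We prove that

$$\Delta_f\le\eta+C\{\sqrt v+v+\lambda h_1^s+\sqrt{\lambda/k_1}+\lambda/k_1\}. \tag{A.6}$$

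**Step 1.** A polynomial of degree less than $s$ with unit coefficient vector is at least $c$ in absolute value on some subcube of $[-1/2,1/2]^q$ of side $c$. This follows from equivalence of norms and a uniform Lipschitz bound. By C4, the matrix inverted in $u_j(h)$ therefore has eigenvalues at least $cnh^q$. Within each group,

$$|u_j(h)|\le\frac C{nh^q},\qquad\sum_j|u_j(h)|\le C,\qquad\sum_ju_j(h)^2\le\frac C{nh^q}.$$

The weights reproduce the value at $Z_{n+1}$ of every polynomial of degree less than $s$. The functions $\rho^{-1}H\circ f_{kl}$ have bounded $s$-Hölder norms, uniformly in $\rho\le1$. Taylor expansion gives

$$\|E\bar p_y-p_y\|_\infty\le C\rho h_1^s,\qquad\|E\tilde p_y-p_y\|^2\le C\rho(\lambda h_0^{2s}+1/k_0)\le C\rho v.$$

The term $1/k_0$ accounts for the missing self-links. Taylor expansion on each cell also gives $p_y^\circ\in\mathcal V$ with $\|p_y^\circ-p_y\|_\infty\le C\rho h_0^s$. Since $h_0\to0$, we have $p_y^\circ\in\mathcal K$.

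**Step 2.** Fix $y$, and put $g=\hat p_y-p_y^\circ$ and $\zeta=\tilde p_y-E\tilde p_y$. The projection inequality $\|g\|^2\le\langle g,\tilde p_y-p_y^\circ\rangle$ and Step 1 give

$$\|g\|^2\le2\langle g,\zeta\rangle+C_1\rho v.$$

Suppose that $\|g\|^2\ge\rho x$ with $x\ge2C_1v$. Shrinking $g$ to norm $\sqrt{\rho x}$ gives an element $g'$ of

$$\mathcal B_x=\{g'\in\mathcal V:\|g'\|^2\le\rho x,\ \|g'\|_\infty\le C\rho\}$$

with $\langle g',\zeta\rangle\ge\rho x/4$. The set $\mathcal B_x$ is the unit ball of a norm on $\mathcal V$. It has a $1/2$-net in that norm with at most $5^{\dim\mathcal V}$ points, and some net point satisfies $\langle g',\zeta\rangle\ge\rho x/8$.

For fixed $g'\in\mathcal B_x$, the variable $\langle g',\zeta\rangle$ is a centered linear combination of the links $a_{ji}$ with $j-i$ even. The coefficient of $a_{ji}$ is

$$1\{Y_j=y\}u_j(h_0)g'_{(i,\mathrm{out})}+1\{Y_i=y\}u_i(h_0)g'_{(j,\mathrm{in})}.$$

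These coefficients are at most $C\rho/k_0$ in absolute value, and the variance is at most $C\rho^2x/k_0$. Bernstein's inequality and a union bound give

$$P(\|g\|^2\ge\rho x)\le5^{\dim\mathcal V}e^{-ck_0x}.$$

Now $\dim\mathcal V\le Ch_0^{-q}\le Ck_0v$ and $V\asymp\rho^{-1}\sum_y\|\hat p_y-p_y\|^2$. Consequently,

$$P(V>Cv+x)\le2e^{-ck_0x},\qquad x>0.$$

As $k_0\to\infty$ and $1/k_0\le v$, we obtain $EV\le Cv$ and $V\preceq v$. The inequality $e^x\le x+e^{x^2}$ then gives $\sqrt V\preceq\sqrt v+v$.

**Step 3.** By (4) and Lemma 3,

$$\hat L-L=\hat b-b+\langle d_1-d_0,a-p_*\rangle+\sum_y(2y-1)\langle\hat g_y,\bar p_y-p_y\rangle+O(V).$$

Condition on the links used in the pilot step, which determine $d_y$ and $\hat g_y$. Lemma 2 followed by Step 2 gives

$$\langle d_1-d_0,a-p_*\rangle\preceq\sqrt v+v.$$

Since $\|\hat g_y\|_\infty\le C$, the conditional mean of $\langle\hat g_y,\bar p_y-p_y\rangle$ is $O(\lambda h_1^s)$. Its centered part is a linear combination of the remaining independent links. The coefficients are bounded and their squares sum to at most $Cn/k_1$. By (A.1), this part is $\preceq\sqrt{\lambda/k_1}+\lambda/k_1$. Lemma 1 now proves (A.6).

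For the bandwidths (5), we have $v=2T\lambda^{-s/(s+q)}\le2T$. If $T\le1$, then

$$\lambda h_1^s=\sqrt{\lambda/k_1}=T^{(s+q)/(2s+q)}.$$

If $T>1$, then $\lambda h_1^s=\lambda/k_1=T$. In both cases (A.6) is at most $\eta+Cr_n$. ∎

**Proof of Theorem 1(iii) and Theorem 2(ii).** We start from a model in which exact ties carry a fixed fraction of the Bayes risk, and then perturb it.

**Step 1.** Take $f_{0l}=0$ and $f_{1l}=\mu$ for both $l$. In this model and in all its perturbations below, only the outgoing links of the new node depend on its label. From now on, $a\in\{0,1\}^n$ denotes these links, $|a|$ their number, and $\mathcal O$ all other links.

The Bayes score of this base model is $L^\circ(a)=\mu(|a|-N)$, where

$$N=n\int_0^1H(x\mu)\,dx-b/\mu.$$

We have $H'\asymp\rho$ on bounded intervals and $|b|\le M^2$. For $\lambda\ge\lambda_0$ we can therefore choose $\mu\in[M/4,M/2]$ so that $N$ is an integer and

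$$nH(0)+c\lambda\le N\le nH(\mu)-c\lambda. \tag{A.7}$$

Put $\mathcal T=\{a:|a|=N\}$ and $\omega=\pi_0P_0(\mathcal T)$.

We first bound the Bayes risk when the outgoing links have probability $H(0)$ in class 0 and $H(\mu')$ in class 1, with $|\mu'-\mu|$ sufficiently small. Let $L'$ be the value of the Bayes score on $\mathcal T$. Define $u_*$ by $H(u_*)=(N+1)/(n+1)$. By (A.7), $c\le u_*\le\mu'-c$.

The ratios of the binomial probabilities at $N+1$ and $N$ are $e^{-u_*}$ in class 0 and $e^{\mu'-u_*}$ in class 1. By log-concavity, for every integer $j$,

$$\pi_0P_0(|a|=N+j)\le\omega e^{-u_*j},\qquad\pi_1P_1(|a|=N+j)\le\omega e^{L'+(\mu'-u_*)j}.$$

The two bounds cross at $j=-L'/\mu'$. Summing their minimum gives

$$R^*\le C\omega e^{t'L'},\qquad t'=u_*/\mu'\in[c,1-c]. \tag{A.8}$$

In particular, the base model has Bayes risk at most $C\omega$.

**Step 2.** For $\tau\in\{-1,1\}^m$ and small $\varepsilon>0$, put

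$$f_{0l}^\tau=0,\qquad f_{1l}^\tau(z,z')=\mu+\varepsilon\chi(z)\sum_{r=1}^m\tau_r\chi_r(z').$$

Here $\chi$ and the $\chi_r$ take values in $[0,1]$, $\chi(Z_{n+1})=1$, and $\chi$ is nonzero at no more than $k$ training nodes. We use two configurations:

- (a) $m=1$ and $\chi_1=1$.
- (b) $m\ge C_2\lambda$ for a sufficiently large constant $C_2$. The $\chi_r$ are nonzero on disjoint sets, each containing at most $Cn/m$ nodes, and $\sum_r\chi_r(Z_i)=1$ for at least $cn$ training nodes.

Put $\nu=\varepsilon(\sqrt\lambda+\lambda/\sqrt m)$. We claim that if $\nu$ and $k\lambda\varepsilon^2/m$ are below a sufficiently small constant, then every rule satisfies

$$\max_\tau\Delta_{f^\tau}\ge c\nu. \tag{A.9}$$

Let $\tau$ be uniform. Taylor expansion of the Bayes score gives

$$L_\tau(a)-L^\circ(a)=\sum_r\tau_rw_r(a)+O(\lambda\varepsilon^2),\qquad w_r(a)=\varepsilon\sum_{i\le n}\chi_r(Z_i)\{a_i-H(\mu)\}. \tag{A.10}$$

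Let $Q^\circ$ and $p_*$ refer to the base model. Then

$$E_\tau R^*_{f^\tau}\le C\omega\,E_\tau E_{Q^\circ}e^{|L_\tau-L^\circ|}\le C\omega. \tag{A.11}$$

For the last inequality, write $w_r(a)=\{w_r(a)-w_r(p_*)\}+w_r(p_*)$. The first part is controlled by Lemma 2, because $\lambda\varepsilon^2\le1$. The second part gives a Rademacher sum with variance at most $C\varepsilon^2\lambda^2/m\le C$.

Next, there is $\mathcal T'\subset\mathcal T$ with $P_0(\mathcal T'\mid\mathcal T)\ge c$ on which $\|w(a)\|\asymp\nu$. In configuration (a), this holds on all of $\mathcal T$ by (A.7).

In configuration (b), $\nu\asymp\varepsilon\sqrt\lambda$, and under $P_0(\cdot\mid\mathcal T)$ the links form a uniform subset of size $N$. Let $J_r$ count the links to nodes with $\chi_r(Z_i)=1$. The centering term in $w_r/\varepsilon$ is at most $C\lambda/m\le1/2$, so

$$\|w(a)\|^2\ge\frac{\varepsilon^2}4\sum_rJ_r.$$

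The sum $\sum_rJ_r$ is at most $N$ and has mean at least $cN$. It therefore exceeds $cN/2$ with probability at least $c/2$. Moreover, $E(a_ia_j\mid\mathcal T)\le(N/n)^2$ for $i\ne j$, so

$$E(\|w(a)\|^2\mid\mathcal T)\le C\varepsilon^2(\lambda+\lambda^2/m).$$

Markov's inequality completes the construction of $\mathcal T'$.

Fix $a\in\mathcal T'$, and let $S=\sum_r\tau_rw_r(a)$. Its second and fourth moments give $E|S|\ge\|w(a)\|/\sqrt3$.

The signs $\tau_r$ affect disjoint, independent blocks of $\mathcal O$. Changing one sign has Kullback–Leibler divergence at most $Ck\lambda\varepsilon^2/m$. Thus the variables $E(\tau_r\mid\mathcal O)$ are independent and centered. The mean absolute value of each is the total variation distance between the two laws of its block, which is at most $1/16$ by Pinsker's inequality. Hence

$$E|E(S\mid\mathcal O)|\le\|w(a)\|/4.$$

Encode the decision of the rule at $a$ by $\sigma=1$ for class 1 and $\sigma=-1$ for class 0. It is a possibly randomized function of $\mathcal O$, so

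$$E(-\sigma S)_+=\tfrac12(E|S|-E\sigma S)\ge\|w(a)\|/8.$$

Since $L^\circ(a)=0$, (A.10) and the sub-Gaussian moments of $S$ give $E|e^{L_\tau(a)}-1-S|\le C\nu^2$. The average excess risk contributed by $a$ is therefore

$$\pi_0P_0(a)\,E\{-\sigma(e^{L_\tau(a)}-1)\}_+\ge\pi_0P_0(a)(c\nu-C\nu^2).$$

Contributions from all other $a$ are nonnegative. Summing over $\mathcal T'$ gives an average excess risk of at least $c\omega\nu$. Division by (A.11) proves (A.9).

**Step 3.** We now choose the perturbations. Let $c'$ be a sufficiently small constant.

For Theorem 1(iii), take configuration (a) with $\chi=1$, $k=n$ and $\varepsilon=c'(n\lambda)^{-1/2}$. Both link functions belong to $\mathcal L$, and $\nu\asymp\sqrt\rho$. Thus (A.9) proves the assertion.

For Theorem 2(ii), let $h_0,h_1$ be as in (5). Take $\chi$ to be a fixed smooth bump rescaled to $S_h$, so that $k\le Cnh^q$ by C4.

First use configuration (a) with $h=h_1$ and $\varepsilon=c'\min(h_1^s,1/\lambda)$. Then $f^\tau\in\mathcal H_s$ and $k\lambda\varepsilon^2\le Cc'^2$. By (A.9),

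$$\sup_{f\in\mathcal H_s}\Delta_f\ge c\min\{1,T^{(s+q)/(2s+q)}\}. \tag{A.12}$$

Next let $T\le1$. We need the lower bound $c\sqrt v$, where $v=2\lambda h_0^{2s}=2/(nh_0^{2q})\le2$. Put $m=\lceil1/h_0\rceil^q$.

If $m<C_2\lambda$, then $h_1\le h_0$ gives

$$v\le C\lambda/(nh_1^q)=CT^{2(s+q)/(2s+q)},$$

so (A.12) suffices.

If $m\ge C_2\lambda$, divide $\mathcal C$ into $m$ equal cubes. Let $\chi_r$ be a rescaled smooth bump supported inside the $r$th cube and equal to one on the concentric cube of half the side. Assumption C4 gives configuration (b). Take $h=h_0$ and $\varepsilon=c'h_0^s$. Then $f^\tau\in\mathcal H_s$,

$$k\lambda\varepsilon^2/m\le Cc'^2n\lambda h_0^{2s+2q}=Cc'^2,$$

and $\nu\asymp c'\sqrt v$. Now (A.9) gives the required bound. This proves Theorem 2(ii) for $T\le1$.

**Step 4.** Let $T>1$. Use configuration (a) with $h=h_1=n^{-1/(s+q)}$ and $\varepsilon=c'h_1^s$. Then $\varepsilon\lambda=c'T$, and the divergence between the two laws of $\mathcal O$ is at most $Ck\lambda\varepsilon^2\le Cc'^2T$.

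The two Bayes scores take constant values $L_+$ and $L_-$ on $\mathcal T$. By (A.7) and (A.10), $L_+\le-cc'T$ and $L_-\ge cc'T$. Let $\psi_a$ be the decision at $a$, and let $P_\pm$ be the laws of $\mathcal O$. The corresponding risks satisfy

$$R_+\ge\sum_{a\in\mathcal T}\pi_0P_0(a)P_+(\psi_a=1),\qquad R_-\ge e^{L_-}\sum_{a\in\mathcal T}\pi_0P_0(a)P_-(\psi_a=0).$$

Divide by (A.8), with $\mu'=\mu\pm\varepsilon$, and apply the Bretagnolle–Huber inequality for each $a$. This gives

$$\frac{R_+}{R_+^*}+\frac{R_-}{R_-^*}\ge c\exp\{(cc'-Cc'^2)T\}.$$

For small fixed $c'$, it follows that $\sup_f\Delta_f\ge cT-C$. Together with (A.12), this yields $\sup_f\Delta_f\ge cT\ge c''r_n$ for all $T>1$. ∎

**Proof of Corollary 1.** Given the attributes, the event on which C3 holds and $\eta\le1$ has probability tending to one. On this event, Theorem 1 shows that the DNC risk and the Bayes risk both have order $e^{-I}/(1+\sqrt I)$, with $I\asymp\lambda\delta^2$. Average over the training labels. The assertion conditional on $Y_{n+1}=1$ follows from $\pi_1\ge c$. ∎

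**Proof of Corollary 2.** The displayed rates follow by comparing the three terms of $r_n$. For the last assertion, let $\bar s\ge s$ be the known upper bound. Use polynomials of degree less than $\bar s$, with

$$h_0=n^{-1/(2q)}\ln n,\qquad h_1=\rho^{1/q}(\ln n)^3.$$

The proof of (A.6) is unchanged, with constants that also depend on $\bar s$. Both $(nh_0^{2q})^{-1}$ and $\lambda/k_1$ tend to zero. Up to powers of $\ln n$, the terms $\lambda h_0^{2s}$ and $\lambda h_1^s$ equal $n^{1-\gamma-s/q}$ and $n^{1-\gamma-\gamma s/q}$. Both tend to zero when $\gamma>q/(s+q)$. ∎

**Proof of Proposition 1.** Let $\Gamma_y$ be the log likelihood ratio of the changed model to (2), for all links, given $Y_{n+1}=y$. By Taylor expansion, it is the sum of

- a centered linear combination of the training links;
- a term $\langle w,a-p_*\rangle$;
- a remainder of size $O(\rho)$.

All coefficients are $O(1/n)$. By (A.1) and Lemma 2, $W=|\Gamma_0|+|\Gamma_1|\preceq\sqrt\rho$.

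At each realization of the network, the cost of either decision changes by a factor between $e^{-W}$ and $e^W$. By Jensen's inequality, the new Bayes risk is at least

$$R_f^*\,\mathbb Ee^{-W}\ge R_f^*e^{-C\sqrt\rho}.$$

By the proof of Lemma 1, the new risk of a score $\hat L$ is at most $R_f^*\,\mathbb Ee^{|\hat L-L|+W}$. The exceptional event for the MLE still has probability at most $Ce^{-cn\lambda}$, by the Cauchy–Schwarz inequality and (A.1). Both upper bounds therefore increase by at most $C\sqrt\rho$, and $\sqrt\rho\le r_n$. ∎
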